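# Minimizing Moments of AoI While Looking Like ALOHA to Passive Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a random access network without feedback, in which active users run independent copies of a stationary transmission process and passive users hear only whether each slot is silent. Memory in the transmission process lowers the age of information (AoI), but it also leaves a trace in the silent slots. We ask how much of the gain survives if $T$ slots of this trace must stay within constant relative entropy of slotted ALOHA. For a fixed number of clusters of $N\to\infty$ users, the answer is a staircase. If $k\ge2$ and $N^{k-1}\ll T\ll N^k/\log N$, the optimal normalized AoI moment converges to a constant, given by an optimization over point processes that agree with the Poisson process up to order $k$. Every step is strictly better than ALOHA, and the gain on step $k$ is $(\rho+o(1))^k$, where
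$$\rho=\sqrt{\tfrac12\big(1-\sqrt{1-1/e}\big)}=0.3201\ldots$$
The optimal mean AoI of an active user is asymptotically between $2.18N$ and $2.204N$ on the step $k=2$. It is at least $2.63N$ once $T\gg N^2$, compared with $eN$ for ALOHA.

## I. Introduction

Sensors that broadcast their measurements are judged by how fresh the received data are, and age of information (AoI) is the standard measure of freshness [1]. When $N$ sensors share a collision channel without acknowledgments, slotted ALOHA gives a mean AoI of about $eN$ [2].

Transmitters with memory can do better. Fan, Zhong, Hou and Kam [3] considered active users that follow a two-state Markov chain, together with passive users that listen to the channel in silent slots. Using an approximation based on means and temporal variances, they found that, in large enough clusters, an active user should fall silent after each transmission. Their later work adds a deterministic waiting period [4]. Zhu *et al.* [5] recently showed that the best mean AoI in a general class of backoff protocols is asymptotically $2.156N$.

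The motivating scenario of [3] is a battlefield, where an opponent can deploy passive users too. Under ALOHA, such a listener hears an i.i.d. sequence. It cannot predict the silent slots, and it cannot tell a few busy users from many quiet ones. We will see that no other strategy produces exactly this sequence. It is therefore natural to ask how much AoI the active users can save before a passive user can tell that they have memory.

We measure detectability by relative entropy, as is usual in covert and stealthy communication [6], [7]. Existing studies of covert multiple access [8] and of covertness with an AoI constraint [9] hide the presence of transmissions. Here the channel is openly loaded, and only its temporal structure is hidden.

The problem has three difficulties. First, the listener hears the union of all users, so a converse must recover the correlations of one user from this union. Second, users have no common time origin, so their blocks of transmissions overlap irregularly. Third, the mean and temporal variance do not determine the AoI in our class of strategies.

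We address these difficulties with a $k$-th order analysis. For identically distributed stationary users, a fixed number of clusters and $N\to\infty$, we obtain the following results.

- Hiding for $N^\alpha$ slots, with $k-1<\alpha<k$ and $k\ge2$, costs exactly as much as matching the Poisson process up to order $k$. This holds for every moment of AoI (Theorem 2).
- A constant fraction of the AoI can be saved against every polynomial listening time. The fraction decays as $(\rho+o(1))^k$ (Theorem 1).
- Most of the gain in mean AoI is lost near $T=N^2$. It falls from over 18% to under 3.3% (Theorem 3).

Several ideas come from other fields. Baddeley and Silverman [10] constructed a non-Poisson process with Poisson second-order statistics, and we use their construction for $k=2$. Benjamini, Gurel-Gurevich and Peled [11] applied the classical moment problem to $k$-wise independent bits. Harremoës, Johnson and Kontoyiannis [12] used Charlier expansions to turn matched moments into divergence bounds for scalar sums. To our knowledge, the trade-off studied here and its exponent $\rho$ are new.

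Section II states the problem. Section III introduces the $k$-th order model, and Section IV shows that it solves the problem. Section V evaluates the first steps and compares known policies. Section VI concludes. The longer proofs are in the appendix.

## II. System Setting

We use the network of [3]. There are $C$ clusters of $N$ active users, and we write $M=CN$. An active user delivers a fresh packet in a slot if it is the only transmitter in its cluster. A slot is *silent* if none of the $M$ users transmits. Let $S(t)$ indicate that slot $t$ is silent.

A *strategy* is the law of a stationary binary process $(x_t)_{t\in\mathbb Z}$ with $\lambda:=\Pr(x_t=1)\in(0,1)$. Each active user runs an independent copy and transmits when $x_t=1$. The strategy may depend on $N$ and may have arbitrary memory. The probabilities of a delivery and of a silent slot are
$$m_a=\lambda(1-\lambda)^{N-1},\qquad m_p=(1-\lambda)^M.$$

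The steady-state AoI of an active user, $AoI_a$, exceeds $n$ exactly when the user has no delivery in the latest $n$ slots. Likewise, $AoI_p>n$ exactly when none of those slots is silent. For an integer $z\ge1$ and a weight $w\in(0,1]$, the objective is
$$F=wE[AoI_a^z]+(1-w)E[AoI_p^z].$$

Let $D_T$ be the relative entropy of $(S(1),\dots,S(T))$ with respect to $T$ i.i.d. Bernoulli$(m_p)$ variables. The latter is what a passive user hears under ALOHA with the same $\lambda$. By Pinsker's inequality, the two error probabilities of any test between them sum to at least $1-\sqrt{D_T/2}$. For fixed $\delta>0$, our problem is
$$F_N^*(T):=\inf\{F:\ D_T\le\delta\}.$$
The parameters $C,z,w,\delta$ are fixed as $N\to\infty$.

We record two basic facts. Stationarity and subadditivity of entropy give
$$D_T\ge\lfloor T/n\rfloor D_n. \tag{1}$$
Also, for every finite set $A$ of slots,
$$\Pr(S=1\text{ on }A)=\Pr(x=0\text{ on }A)^M. \tag{2}$$
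By (2), the only strategy with $D_T=0$ for all $T$ is ALOHA.

## III. The $k$-th Order Model for AoI

Suppose that the load $N\lambda$ tends to $G$. A transmission then succeeds with limiting probability $p:=e^{-G}$ and fails with probability $q:=1-p$. Measuring time in units of $1/\lambda$ slots turns one user's transmissions into a point process of rate one.

For $k\ge2$, let $\mathcal P_k$ be the set of stationary point processes $\xi$ on $\mathbb R$ that agree with the unit-rate Poisson process up to order $k$. This means that the counts in any disjoint bounded intervals have the Poisson mixed moments up to total degree $k$. Define
$$J_\varepsilon(\xi,G):=\frac1{G^z}\int_0^\infty z\tau^{z-1}e^{-\varepsilon p\tau}E\big[q^{\xi[0,\tau)}\big]\,d\tau,\qquad J:=J_0,$$
and
$$a_{z,k}:=\inf_{G>0}\ \inf_{\xi\in\mathcal P_k}J(\xi,G).$$

Thus $J$ is the normalized $z$-th moment of AoI when transmissions fail independently. The damped version $J_\varepsilon$ is only a tool for the proofs. The Poisson process has $J=z!(e^G/G)^z$. Its unique minimum, at $G=1$, is the ALOHA value $z!e^z$.

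The constants $a_{z,k}$ are nondecreasing in $k$. Our first theorem determines how fast they approach the ALOHA value. Put
$$\omega:=1-\sqrt q,\qquad \rho(G):=\sqrt{\omega/2},\qquad \rho:=\rho(1).$$

**Theorem 1.** *For every $z\ge1$ and $k\ge2$, we have $a_{z,k}<z!e^z$. Moreover,*
$$\lim_{k\to\infty}\big(z!e^z-a_{z,k}\big)^{1/k}=\rho .$$

The proof rests on two matching estimates.

**Lemma 1.** *Uniformly over $k\ge3$, $\xi\in\mathcal P_k$ and $G$ in a compact subset of $(0,\infty)$,*
$$J(\xi,G)\ge z!(e^G/G)^z-O\big(k^{z+3}\rho(G)^k\big).$$

*Proof.* See Appendix A. ∎

**Lemma 2.** *There is a constant $c>0$ such that, for every $k\ge2$, some $\xi\in\mathcal P_k$ has $J(\xi,1)\le z!e^z-ck^{-3}\rho^k$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Let $\Delta_k=z!e^z-a_{z,k}$. Lemma 2 gives $\Delta_k>0$ and $\liminf\Delta_k^{1/k}\ge\rho$.

Choose $\xi_k\in\mathcal P_k$ and $G_k$ with $J(\xi_k,G_k)\le z!e^z-\Delta_k/2$. Jensen's inequality gives $J(\xi,G)\ge z!/(G\log(1/q))^z$, which diverges as $G\to0$ or $G\to\infty$. Hence the $G_k$ stay in a compact set, and Lemma 1 yields
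$$z!\big[(e^{G_k}/G_k)^z-e^z\big]+\Delta_k/2=O\big(k^{z+3}\rho(G_k)^k\big).$$
Both terms on the left are nonnegative, and the right side tends to zero. Therefore $G_k\to1$, and then $\limsup\Delta_k^{1/k}\le\rho$. ∎

## IV. AoI Optimization in the $k$-th Order Model

We now show that the listening time selects the order of the model.

**Theorem 2.** *Fix an integer $k\ge2$. If $T/N^{k-1}\to\infty$ and $T\log N/N^k\to0$, then*
$$\lim_{N\to\infty}\frac{F_N^*(T)}{N^z}=w\,a_{z,k}.$$
*The lower bound needs only the first condition on $T$. The upper bound needs only the second, and it is approached by strategies that are functions of finite Markov chains and have $D_T\to0$.*

We begin with the lower bound. The first lemma shows that a hidden strategy is almost $k$-wise independent.

**Lemma 3.** *Suppose that $N\lambda\to G\in(0,\infty)$, $n=\Theta(N)$ and $D_n=o(N^{2-k})$. Then*
$$\sum_{A\subseteq\{1,\dots,n\},\ 1\le|A|\le k}\Big|E\prod_{t\in A}(x_t-\lambda)\Big|\to0.$$

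*Proof.* See Appendix C. ∎

The next lemma shows that correlated interference is asymptotically no better than independent failures. It uses the extremality of mutually exclusive events, which is familiar from risk theory [13].

**Lemma 4.** *If $N\lambda\to G\in(0,\infty)$, then, uniformly in $n$,*
$$\Pr(AoI_a>n)\ge E\big[q^{x_1+\dots+x_n}\big]-o(1).$$

*Proof.* Fix $j$ slots, with $j\lambda\le1$. We bound the probability that the $N-1$ interferers occupy all of them.

Condition on all interferers but one, and let $A$ be the set of these slots that they leave free. The last interferer covers $A$ with probability $1$ if $A$ is empty, $\lambda$ if $|A|=1$, and at least $0$ otherwise. A user that picks at most one of the $j$ slots, each with probability $\lambda$, attains all three values.

Replace the interferers one at a time by such users. The probability in question is then at least
$$\sum_{i=0}^j(-1)^i\binom ji(1-i\lambda)^{N-1}\longrightarrow q^j .$$
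This bound does not depend on the positions of the slots. Apply it to the tagged user's transmissions whenever there are at most $j_0$ of them. The remaining cases contribute at most $q^{j_0}$ to the expectation, and $j_0$ is arbitrary. ∎

For the upper bound, we use a *frame process* $\zeta$. Its parameters are $\varepsilon\in(0,1)$, $b>0$, and a bounded random vector $K=(K_1,\dots,K_d)$ of nonnegative integers. The mixed moments of $K$ up to degree $k$ must equal those of $d$ independent Poisson$((1-\varepsilon)b)$ variables. The process is built as follows.

1. Cut $\mathbb R$ into frames of length $H=db$ with a uniformly random phase. Cut each frame into $d$ bins of length $b$.
2. Independently for each frame, draw $K$ and place $K_i$ independent uniform points in bin $i$.
3. Add an independent Poisson *background* of rate $\varepsilon$.

Each frame agrees with a Poisson process of rate $1-\varepsilon$ up to order $k$. Hence, even given the phase, $\zeta$ agrees with the unit-rate Poisson process up to order $k$. In particular, $\zeta\in\mathcal P_k$.

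**Lemma 5.** *Let $\xi_N$ be stationary point processes of rate one. Suppose that the mixed moments, up to degree $k$, of their counts in any disjoint bounded intervals converge to the Poisson values. For all $G>0$, $\varepsilon\in(0,1)$ and $\eta>0$, there is a frame process $\zeta$ with*
$$J(\zeta,G)\le(1-\varepsilon)^{-z}\liminf_N J_\varepsilon(\xi_N,G)+\eta .$$

*Proof.* Fix $b$, $d$ and $\gamma\in(0,1)$. Stretch $\xi_N$ by the factor $1/(1-\varepsilon)$, and let $K^N$ be its counts in $d$ consecutive bins. Write $\mu(\cdot)$ for the vector of mixed moments of degrees $1,\dots,k$, and $\mu^*$ for its required Poisson value.

The moment vectors of bounded random vectors form a convex set, and $\mu^*$ is in its interior. Otherwise, a separating hyperplane would give a nonconstant polynomial that is nonnegative on $\mathbb Z_{\ge0}^d$ and has Poisson mean zero. This is impossible because the Poisson law has full support.

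For large $N$, truncation of $K^N$ therefore gives a bounded $K'$, within total variation $\gamma$ of $K^N$, such that
$$\mu^*+\tfrac{1-\gamma}{\gamma}\big(\mu^*-\mu(K')\big)=\mu(K'')$$
for some bounded $K''$. Let $K$ be the mixture of $K'$ and $K''$ with weights $1-\gamma$ and $\gamma$. Then $\mu(K)=\mu^*$, and $K$ is within total variation $2\gamma$ of $K^N$. Let $\zeta$ be the resulting frame process.

The interval $[0,\tau)$ crosses a frame boundary with probability at most $\tau/H$. When it does not, compare the counts in the bins that it fully contains. The two partial bins hold a point of the stretched $\xi_N$ with probability at most $2b$. Thus
$$E\big[q^{\zeta[0,\tau)}\big]\le e^{-\varepsilon p\tau}\Big(E\big[q^{\xi_N[0,(1-\varepsilon)\tau)}\big]+2\gamma+2b+\tau/H\Big).$$
After integration, the first term contributes at most $(1-\varepsilon)^{-z}J_\varepsilon(\xi_N,G)$. Choose $\gamma$ and $b$ small, $H$ large, and then $N$ large along a subsequence attaining the lower limit. ∎

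A frame process and a load $G$ define a *frame strategy*. Let $L=\lceil HN/G\rceil$ and $h=H/L$, so that $Nh\to G$. Round the phase down to a multiple of $h$, and transmit in slot $t$ if $[th,(t+1)h)$ contains a point. This strategy is stationary. It is a function of a finite Markov chain whose state is the position in the frame together with the frame's transmission pattern.

**Lemma 6.** *For a fixed frame process $\zeta$ and a fixed $G>0$, the frame strategy satisfies*

*(a) $D_T=O\big((1+T/N)N^{1-k}\log N\big)$, uniformly in $T$;*

*(b) $E[AoI_a^z]/N^z\to J(\zeta,G)$ and $E[AoI_p^z]/N^z\to0$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* For the upper bound, apply Lemma 5 to a constant sequence $\xi_N=\xi\in\mathcal P_k$. Since $J_\varepsilon\le J$, frame processes come arbitrarily close to $a_{z,k}$. Lemma 6 completes this direction.

For the lower bound, take feasible strategies and pass to a subsequence that attains $\liminf F/N^z$ and has $N\lambda\to G\in[0,\infty]$. If $G$ is $0$ or $\infty$, then $Nm_a\to0$. Since $\Pr(AoI_a\le n)\le nm_a$, it follows that $F/N^z\to\infty$. We may therefore assume that $0<G<\infty$.

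Let $\xi_N$ have a point at $\lambda(t+U)$ whenever $x_t=1$, where $U$ is independent and uniform on $[0,1)$. This process is stationary with rate one. For any $n=\Theta(N)$, (1) gives $D_n=o(N^{2-k})$. By Lemma 3, for $j\le k$ and sets of slots in a window of length $n$,
$$\sum_{|A|=j}\big|\Pr(x=1\text{ on }A)-\lambda^j\big|\le\sum_{1\le|B|\le j}(n\lambda)^{j-|B|}\Big|E\prod_{t\in B}(x_t-\lambda)\Big|\to0 .$$
Given $U$, the mixed factorial moments of $\xi_N$ are sums of the probabilities on the left. So $\xi_N$ satisfies the hypothesis of Lemma 5. Every frame process has $J\ge a_{z,k}$, and hence
$$\liminf J_\varepsilon(\xi_N,G)\ge(1-\varepsilon)^za_{z,k}.$$

The count $\xi_N[0,\tau)$ includes at least $\lfloor\tau/\lambda\rfloor$ consecutive slots. Lemma 4 therefore gives $\Pr(\lambda AoI_a>\tau)\ge E[q^{\xi_N[0,\tau)}]-o(1)$, uniformly in $\tau$. Integrating against $z\tau^{z-1}e^{-\varepsilon p\tau}$, we obtain
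$$E[AoI_a^z]/N^z\ge J_\varepsilon(\xi_N,G)-o(1).$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

## V. Numerical Results

This section evaluates the first two steps for the mean AoI of active users, that is, for $z=w=1$. The values are proved bounds, and no simulation is involved.

**Theorem 3.** *We have $2.18\le a_{1,2}\le2.204$ and $2.63\le a_{1,3}<e$.*

*Proof.* See Appendix E. ∎

Combining the three theorems gives the following table.

| Listening time | Limit of the optimal $E[AoI_a]/N$ |
|---|---|
| $N\ll T\ll N^2/\log N$ | in $[2.18,\,2.204]$ |
| $N^2\ll T\ll N^3/\log N$ | in $[2.63,\,e)$ |
| $N^{k-1}\ll T\ll N^k/\log N$ | $e-(\rho+o(1))^k$ as $k\to\infty$ |

We compare three policies with these limits.

- **The two-state policy of [3].** This policy never transmits in consecutive slots. Two adjacent slots are thus both silent with probability $(1-2\lambda)^M$. When $\lambda=\Theta(1/N)$, this differs from $m_p^2$ by $\Theta(1/N)$. Pinsker's inequality and (1) give $D_T=\Omega(T/N^2)$ for $T\ge2$. The policy is therefore infeasible when $T\gg N^2$.

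- **The optimal backoff protocols of [5].** Their constant $2.156$ is below $a_{1,2}$. By Theorem 2, these protocols, and all other strategies that attain this constant, have $D_T\to\infty$ whenever $T/N\to\infty$.

- **A pairwise independent policy.** This is a slotted variant of the construction in [10]. Use independent frames of $L=\lceil1.25N\rceil$ slots with a uniform phase. In each frame, transmit in one uniformly chosen slot with probability $1-1/L$, in all slots with probability $1/L^2$, and in no slot otherwise. Each slot is used with probability $1/L$, and each pair with probability $1/L^2$. The deliveries and the silent slots therefore have exactly the means and temporal variances of ALOHA with $\lambda=1/L$. The second-order formula of [3], applied outside its two-state setting, would give $1/m_a\approx2.78N$. The true mean AoI is $(2.2037\ldots+o(1))N$, as shown in Appendix E.

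## VI. Conclusion

We have determined how the optimal moments of AoI in a large symmetric network depend on the time for which it must look like ALOHA to a passive user. Each additional power of $N$ in the listening time forces the active users to match one more order of the Poisson process. The remaining gain is positive at every order and decays at the exponential rate $\rho$.

The constants $a_{z,k}$ are characterized variationally, and we do not have closed forms for them. We have not shown that every two consecutive constants differ, although Theorem 1 implies that infinitely many do. The transition ranges between $N^k/\log N$ and $N^k$ also remain open.

## Appendix

We use the monic Charlier polynomials $\pi_j(x;\nu)$, defined by
$$\sum_{j\ge0}\pi_j(x;\nu)\frac{u^j}{j!}=e^{-\nu u}(1+u)^x. \tag{3}$$
They form a complete orthogonal system for the Poisson$(\nu)$ law, with squared norms $j!\nu^j$. Their zeros are simple and positive [14].

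### A. Proof of Lemma 1

Let $m=\lfloor(k+1)/4\rfloor$ and $n=2m$, and fix $\tau>0$. Let $P$ be the polynomial of degree at most $2n-1\le k$ that matches $q^x$ and its derivative at the zeros of $\pi_n(\cdot\,;\tau)$. Then
$$q^x-P(x)=r(x)\,\pi_n(x;\tau)^2,$$
where $r(x)$ is a divided difference of $q^x$ of order $2n$. The $2n$-th derivative of $q^x$ is positive and decreasing. By the Hermite–Genocchi formula, so is $r$.

For an integer $y\ge1$, we have $P(-y)\ge0$. Indeed, the $j$-th term of Newton's form is a divided difference of sign $(-1)^j$ times $j$ negative factors. Thus, for $x\ge0$,
$$0\le r(x)\le r(-y)\le q^{-y}/\pi_n(-y;\tau)^2 .$$
The mean of $P(\xi[0,\tau))$ equals its Poisson value. Hence
$$E\big[q^{\xi[0,\tau)}\big]\ge E\big[P(\xi[0,\tau))\big]\ge e^{-p\tau}-\frac{q^{-y}\,n!\,\tau^n}{\pi_n(-y;\tau)^2}. \tag{4}$$

By (3),
$$\pi_n(-y;\tau)=\sum_{j=0}^n\binom nj\,y(y+1)\cdots(y+j-1)\,\tau^{n-j}.$$
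Keeping only the term $j=m$ cancels $\tau$ in (4). Since $q=(1-\omega)^2$, the last fraction in (4) is at most
$$\binom{2m}{m}^{-1}\Big[(1-\omega)^y\binom{y+m-1}{m}\Big]^{-2}.$$

Choose $y=\lceil m/\omega\rceil-m$. Then $m$ is a mode of the Binomial$(y+m-1,\omega)$ law, so
$$\binom{y+m-1}{m}\omega^m(1-\omega)^{y-1}\ge\frac1{y+m}.$$
Using $\binom{2m}m\ge4^m/(2m+1)$, we conclude that, for every $\tau$,
$$e^{-p\tau}-E\big[q^{\xi[0,\tau)}\big]\le\frac{(2m+1)\lceil m/\omega\rceil^2}{q}\Big(\frac\omega2\Big)^{2m}=O\big(k^3\rho(G)^k\big).$$
Use this bound for $\tau\le(k/p)\log(1/\rho(G))$, and use the trivial bound $e^{-p\tau}$ for larger $\tau$. Integration against $G^{-z}z\tau^{z-1}$ proves the lemma. ∎

### B. Proof of Lemma 2

Here $G=1$, so $\omega<1/4$. Put
$$\ell=k+1,\qquad \mu=\frac{\ell}{4\omega}\ge\ell,\qquad B=\max_{r\ge0}r^\ell e^{-\mu r^2}=\Big(\frac{2\omega}e\Big)^{\ell/2}.$$
Taking $r=1$ shows that $B\ge e^{-\mu}$.

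We first construct a perturbation of a Poisson law. Let $e_\ell(y)=\sum_{j\ge\ell}y^j/j!$, and define
$$W(\sigma)=e^{-4\mu}(1-\sigma)^\ell\,e_\ell\big(2\mu(1+\sigma)\big),\qquad V(\sigma^2)=W(\sigma)+W(-\sigma).$$
The function $V(s)=\sum_xv_xs^x$ is entire with real coefficients. Since $W$ is divisible by $(1-\sigma^2)^\ell$, the function $V$ vanishes to order at least $\ell$ at $s=1$. Since $W\ge0$ on $[-1,1]$, we have $V\ge0$ on $[0,1]$. Moreover,
$$V(q)\ge W(1-\omega)=\omega^\ell e^{-\ell/2}\Pr\big(\text{Poisson}(2\mu(2-\omega))\ge\ell\big)\ge\tfrac12B\rho^\ell. \tag{5}$$
The last step uses Chebyshev's inequality and $2\mu(2-\omega)\ge3\ell\ge9$.

Next, we bound the coefficients. For complex $y$,
$$|e_\ell(y)|\le|e^y|+(\ell+1)|y|^\ell/\ell! .$$
For $|y|\le\ell$, this follows by comparison with a geometric series. For $|y|>\ell$, subtract the first $\ell$ terms from $e^y$. With $s=\sigma^2$, we obtain
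$$|W(\sigma)|\le|1-\sigma|^\ell e^{2\mu(\operatorname{Re}\sigma-1)}+(\ell+1)e^{-4\mu}\frac{(2\mu)^\ell}{\ell!}|1-s|^\ell .$$
The first term is at most $Be^{\mu(|s|-1)}$, because $2(\operatorname{Re}\sigma-1)=|s|-1-|1-\sigma|^2$. For the second term, use $(2\mu)^\ell/\ell!\le B^{-2}$, $|1-s|^\ell\le e^{\mu|s|}$ and $e^{-3\mu}\le B^3$. Therefore
$$|V(s)|\le2(\ell+2)Be^{\mu(|s|-1)} .$$

Let $\mathrm{Poi}_\mu$ denote the Poisson mass function. Cauchy's estimate on $|s|=x/\mu$, together with $x!\le e(x+1)(x/e)^x$, gives
$$|v_x|\le2e(\ell+2)B(x+1)\,\mathrm{Poi}_\mu(x).$$
This also holds for $x=0$, by evaluating at $s=0$. Put $H=\mu+1$. Since $(x+1)(\mu/H)^x\le\sum_{i\ge0}(\mu/H)^i=H$, we get
$$|v_x|\le\Lambda\,\mathrm{Poi}_H(x),\qquad\Lambda:=2e^2(\ell+2)HB .$$
Hence $\mathrm{Poi}_H(x)-v_x/\Lambda$ is a probability mass function with the same first $k$ moments as $\mathrm{Poi}_H$. Its generating function is $e^{H(s-1)}-V(s)/\Lambda$.

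Finally, cut $\mathbb R$ into frames of length $H$ with a uniform phase. Independently in each frame, draw a number from this law and place that many independent uniform points. The result is a process $\xi\in\mathcal P_k$.

Given the phase, $E[q^{\xi[0,\tau)}]$ is a product over frames. A frame with a fraction $f$ inside $[0,\tau)$ contributes $e^{-pfH}-V(1-pf)/\Lambda$. The product is therefore at most $e^{-p\tau}$. For $\tau\in[H+1,H+2]$, the interval contains a whole frame with probability at least $1/H$. In that case the product is at most $e^{-p\tau}-e^{-2}V(q)/\Lambda$. By (5),
$$z!e^z-J(\xi,1)\ge\frac{e^{-2}V(q)}{H\Lambda}\ge\frac{\rho^{\ell}}{4e^4(\ell+2)H^2}.$$
Since $H=O(k)$, the lemma follows. ∎

### C. Proof of Lemma 3

Let $P$ be the law of $(S(1),\dots,S(n))$, and let $Q$ be the i.i.d. reference law. For $1\le|A|\le k$, define
$$Z_A=\prod_{t\in A}\Big(\frac{S(t)}{m_p}-1\Big),\qquad g(A)=E_P[Z_A],\qquad u(A)=E\prod_{t\in A}\frac{\lambda-x_t}{1-\lambda},$$
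and put $g(\emptyset)=u(\emptyset)=0$. We must show that $\|u\|_1\to0$.

First, we prove that
$$\|g\|_2=O\big(\sqrt{D_n}\big)=o\big(N^{1-k/2}\big). \tag{6}$$
Assume $g\ne0$, and let $f=\sum_Ag(A)Z_A/\|g\|_2$. The $Z_A$ are orthogonal under $Q$, and $m_p\to e^{-CG}\in(0,1)$. Hence
$$E_Pf=\|g\|_2,\qquad E_Qf=0,\qquad E_Qf^2=O(1),\qquad\max|f|=O(n^{k/2}).$$

We use hypercontractivity in the following form [15, Ch. 10]. If $f$ has degree at most $k$ in i.i.d. bits that take each value with probability at least $\gamma$, then $\|f\|_r\le(r/\gamma)^{k/2}\|f\|_2$ for all $r\ge2$. Expanding the exponential gives $E_Q[f^2e^{c|f|^{2/k}}]=O(1)$ for a small constant $c>0$.

Let $s=\sqrt{D_n}=o(n^{1-k/2})$. For large $N$ we have $s|f|\le c|f|^{2/k}$, and so
$$E_Qe^{sf}\le1+s^2E_Q\big[f^2e^{s|f|}\big]=1+O(s^2).$$
The variational inequality $sE_Pf\le D_n+\log E_Qe^{sf}$ now proves (6).

Next, we pass from the network to a single user. For functions on sets of size at most $k$, define
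$$(v*v')(A)=\sum_{B\cup B'=A}v(B)v'(B'),\qquad\tilde v(A)=\sum_{B\subseteq A}v(B).$$
The map $v\mapsto\tilde v$ is invertible and turns $*$ into the pointwise product. Equation (2) says that $1+\tilde u=(1+\tilde g)^{1/M}$. By (6), $|\tilde g|<1$ for large $N$. Therefore
$$u=\sum_{r\ge1}\binom{1/M}{r}g^{*r},\qquad\text{where }\Big|\binom{1/M}{r}\Big|\le\frac1M .$$

The function $g$ vanishes on singletons, so every $g^{*r}$ is supported on sets of size at least two. For such a set $B$, only $O(n^{k-2})$ sets $B'$ satisfy $|B\cup B'|\le k$. By Cauchy–Schwarz and (6),
$$\|g^{*(r+1)}\|_1\le\kappa\|g^{*r}\|_1,\qquad\kappa=O(n^{k/2-1})\|g\|_2=o(1).$$
Similarly, $\|g\|_1=O(n^{k/2})\|g\|_2=o(N)$. Thus $\|u\|_1\le\|g\|_1/(M(1-\kappa))\to0$. ∎

### D. Proof of Lemma 6

**Part (a).** Among i.i.d. reference laws, the one with mean $m_p$ minimizes the relative entropy. We may therefore bound $D_T$ using the reference with mean $e^{-Mh}$. By convexity, we may also condition on all phases.

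Split the points of all users into independent *layers*. Layer $i$ contains the $M$ frames that start in $[iH,(i+1)H)$, together with a Poisson background of rate $\varepsilon M/2$ on $[iH,(i+2)H)$. It occupies $n=2L$ slots. If every frame is replaced by a Poisson process of rate $1-\varepsilon$, the silent slots have exactly the reference law.

Let $P$ and $Q$ be the laws of the pattern of empty slots in one layer, before and after this replacement. A window of $T$ slots meets $O(1+T/N)$ layers. By independence and data processing, it suffices to prove
$$D(P\|Q)=O(N^{1-k}\log N), \tag{7}$$
uniformly in the phases.

*Step 1: a small group of frames.* Consider only $m$ frames and the background. Let $X_t$ be the number of points in slot $t$. After the replacement, the $X_t$ are independent Poisson variables with means $\nu_t\ge\nu:=\varepsilon Mh/2$. Before the replacement, write
$$\Psi(u)=E\prod_{t=1}^n(1+u_t)^{X_t}e^{-\nu_tu_t}=\sum_a\psi_au^a,$$
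where $a$ is a multi-index. The frames have bounded counts, so the likelihood ratio between the two laws is polynomially bounded and hence square integrable. By (3) and Parseval's identity, their chi-square divergence is
$$\chi^2=\sum_{a\ne0}\frac{a!\,\psi_a^2}{\prod_t\nu_t^{a_t}} .$$

The background contributes a factor of one to $\Psi$, so $\Psi$ is a product of $m$ factors, one for each frame. By moment matching, these factors have no terms of degrees $1,\dots,k$.

Let $B$ be an upper bound on all $K_i/b$. A mixed factorial moment of order $j$ of one frame's slot counts is at most $(Bh)^j$. The coefficients of each factor are therefore bounded in absolute value by those of
$$\Phi(y)=1+\sum_{j>k}\frac{y^j}{j!},\qquad y=(B+1)h\sum_tu_t .$$
Let $c_j$ be the coefficient of $y^j$ in $\Phi^m$. For $|a|=j$, we have $|\psi_a|\le c_j((B+1)h)^jj!/a!$. Since $\sum_{|a|=j}j!/a!=n^j$ and $h^2n/\nu=4H/(\varepsilon M)$,
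$$\chi^2\le\sum_{j\ge1}j!\,c_j^2\Big(\frac{B'}M\Big)^j,\qquad B':=\frac{4H(B+1)^2}{\varepsilon}.$$

For $y\ge0$, we have $\Phi(y)\le e^y-y\le e^{y^2}$ and $\Phi(y)-1\le y^{k+1}e^{1+y^2}$. Thus, for $j\ge1$,
$$c_jy^j\le\Phi(y)^m-1\le e\,m\,y^{k+1}e^{my^2}.$$
Choose $y^2=j/m$ and use $j!\le j^j$. If $m\le M/(2e^2B')$, we get
$$\chi^2\le e^2m^{1-k}\sum_{j\ge1}j^{k+1}\Big(\frac{e^2B'm}{M}\Big)^j=O(m^{1-k}). \tag{8}$$

*Step 2: all frames.* We use a hybrid argument. Divide the $M$ frames into a fixed number $R$ of nearly equal groups, each small enough for (8). Let $P_r$ be the law of the empty-slot pattern when the first $r$ groups are kept and the others are replaced. Then $P_0=Q$ and $P_R=P$.

Data processing and (8) give $\chi^2(P_r\|P_{r-1})=O(N^{1-k})$. The triangle inequality for the Hellinger distance then yields
$$\sum\big(\sqrt P-\sqrt Q\big)^2=O(N^{1-k}). \tag{9}$$

For large $N$ and any $\theta>0$, the same chi-square bound gives $\sum(P_r-\theta P_{r-1})_+\le2/\theta$. Take $\theta_r=N^{k2^{R-r}}$ and $\bar\theta=\prod_r\theta_r$. Then $\prod_{i>r}\theta_i=\theta_rN^{-k}$, and telescoping gives
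$$\sum(P-\bar\theta Q)_+\le\sum_{r=1}^R\theta_rN^{-k}\sum(P_r-\theta_rP_{r-1})_+\le2RN^{-k}. \tag{10}$$

Write $D(P\|Q)=\sum Q\,\varphi(P/Q)$, where $\varphi(y)=y\log y-y+1$. For $y\le2\bar\theta$, we have $\varphi(y)=O(\log N)(\sqrt y-1)^2$. For $2\bar\theta<y\le1/\min Q$, we have $\varphi(y)\le2(y-\bar\theta)\log(1/\min Q)$.

Under $Q$, the slots are independent with Poisson means in $[\nu,Mh]$. Both endpoints are $\Theta(1)$, so $\log(1/\min Q)=O(N)$. Now (9) and (10) prove (7).

**Part (b).** In any $i$ given slots, the number of points of one user has mean $ih$ and second factorial moment $(ih)^2$. The user therefore occupies at least one of these slots with probability $ih+O(h^2)$.

By inclusion–exclusion, $N-1$ users occupy all of $j$ given slots with probability tending to $q^j$, uniformly in their positions. For $M$ users the limit is $(1-e^{-CG})^j$. In particular, $AoI_p$ is bounded in probability.

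Fix $\tau$. The number of points of the tagged user in $[0,\tau)$ has bounded mean, and two of them share a slot with probability $O(h)$. Rounding the phase and $\tau$ to multiples of $h$ changes the count with probability $O(h)$. Hence
$$\Pr(h\,AoI_a>\tau)\to E\big[q^{\zeta[0,\tau)}\big].$$

It remains to control the tails. Condition on the phases and consider a block of $L$ slots. The number $Y$ of its slots that are free of interference has mean at least $L(1-h)^{N-1}$. The tagged user's background hits one of them with probability
$$E\big[1-e^{-\varepsilon hY}\big]\ge(1-e^{-\varepsilon H})(1-h)^{N-1}.$$
The block contains a silent slot with probability at least $(1-h)^M$. Both probabilities are bounded away from zero.

Given the phases, blocks separated by $L$ slots are independent. Thus $h\,AoI_a$ and $h\,AoI_p$ have exponential tails, uniformly in $N$. Dominated convergence proves (b). ∎

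### E. Proof of Theorem 3

Let $\xi$ be a simple, almost surely nonempty, stationary process of rate one. Under its Palm law, let $Y_j$ be the distance from the point at the origin to the $j$-th following point. Then $E[Y_j]=j$.

Keep each point independently with probability $p$. For $z=1$, the quantity $GJ(\xi,G)$ is the mean distance from a fixed time to the next kept point. By Palm inversion [16, Ch. 13], this is $p/2$ times the mean square gap between kept points. Therefore
$$GJ(\xi,G)=\frac p2\sum_{j\ge1}pq^{j-1}E[Y_j^2]=e^G-\frac12+\frac p2\sum_{j\ge1}pq^{j-1}\operatorname{Var}(Y_j). \tag{11}$$

*Lower bound on $a_{1,2}$.* If $\xi\in\mathcal P_2$, its second factorial moment measure is Lebesgue measure. It is thus simple, and it is nonempty by Chebyshev's inequality. Under the Palm law, the other points have intensity one. Each $Y_j$ therefore has density at most one, and so has variance at least $1/12$. By (11),
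$$G\big(J(\xi,G)-2.18\big)\ge g_1(G):=e^G-\tfrac12+\tfrac1{24}e^{-G}-2.18\,G .$$
We have $g_1''\ge1$, $g_1(0.7875)>10^{-4}$ and $|g_1'(0.7875)|<0.002$. Hence $g_1>0$ on $(0,\infty)$.

*Upper bound on $a_{1,2}$.* Following [10], use independent frames of length one with a uniform phase. For an integer $b\ge3$, place $0$, $1$ or $b$ uniform points in each frame, with probabilities
$$\frac1b,\qquad1-\frac1{b-1},\qquad\frac1{b(b-1)}.$$
The first two factorial moments of the count equal one, so the process is in $\mathcal P_2$.

Each whole frame contributes a factor of at most $(1+q)/2$ to $E[q^{\xi[0,\tau)}]$. By dominated convergence, as $b\to\infty$, the cost tends to that of the process with exactly one uniform point per frame. That process has $\operatorname{Var}(Y_j)=1/6$. At $G=0.8$, (11) gives
$$a_{1,2}\le\frac{e^{0.8}-\frac12+\frac1{12}e^{-0.8}}{0.8}=2.2037\ldots$$

The pairwise independent policy of Section V has the same limit. On any bounded range of rescaled time, its frames each contain exactly one transmission with probability tending to one. The inclusion–exclusion argument in Appendix D applies unchanged. For the tails, given the phases, each frame contains a delivery with probability at least $(1-1/L)^N$, and these events are independent for alternate frames.

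*Lower bound on $a_{1,3}$.* Write $\tau=y(y+1)$ with $y>0$. The law with masses $\frac{y+1}{2y+1}$ at $y^2$ and $\frac y{2y+1}$ at $(y+1)^2$ has mean, variance and third central moment equal to $\tau$. It thus has the first three Poisson$(\tau)$ moments.

The cubic that matches $q^x$ and its derivative at these two points lies below $q^x$. So, for $\xi\in\mathcal P_3$,
$$E\big[q^{\xi[0,\tau)}\big]\ge\frac{(y+1)q^{y^2}+y\,q^{(y+1)^2}}{2y+1}.$$
Put $\beta=\log(1/q)$. Integrating with $d\tau=(2y+1)\,dy$, we obtain
$$GJ(\xi,G)\ge\frac1\beta+\int_0^1(1-y)e^{-\beta y^2}dy\ge\frac1\beta+\frac12-\frac\beta{12}\ge e^G-\frac\beta6 .$$
The last step uses $e^G=1/(1-e^{-\beta})\le1/\beta+1/2+\beta/12$.

For $G\ge0.345$, the function $g_2(G)=e^G+\frac16\log(1-e^{-G})-2.63\,G$ is convex. It satisfies $g_2(0.925)>0.004$ and $0<g_2'(0.925)<0.002$, so it is positive on this range. For $G\le0.345$, (11) gives $J\ge(e^G-\frac12)/G>2.64$.

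Hence $a_{1,3}\ge2.63$. The inequality $a_{1,3}<e$ is part of Theorem 1. ∎
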